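\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\one}{\mathbf{1}}

\title{Convergence and Cycling of Agnostic Federated Averaging\\ under Loss-Dependent Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Agnostic Federated Averaging (FedAvg) takes the plain mean of the models that reach the server, and is known to minimize an objective determined by the participation law. We ask whether it still has an objective when each client's probability of taking part, $a_i$, decreases with its current loss. For every network availability law we prove a dichotomy, decided by an explicit identity. Either an objective exists, and FedAvg reaches stationarity at rate $\mathcal{O}(1/\sqrt T)$ however strongly the clients react, or there are smooth, strongly convex losses in the plane on which FedAvg almost surely circles its only equilibrium forever, from every start and with every Robbins--Monro step size. We then solve the identity. For a generic availability law on at least four clients, an objective exists only for exponential responses with a common rate, and FedAvg then ascends the expected harmonic number of its cohort size. For exchangeable laws, apart from an explicit family with mean cohort size below $e$, it exists exactly when all responses solve one logistic equation $a_i'=-a_i(\alpha-\beta a_i)$. Thus sigmoid responses converge, while probit responses can cycle. The cause is the division by the realized cohort size.
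\end{abstract}

\section{Introduction}

In Federated Learning (FL), a server trains a model by repeatedly combining the local updates of $N$ clients~\cite{mcmahan}. Only a random cohort $S\subseteq[N]$ reports in each round, and the server rarely knows its law. The simplest rule, \emph{agnostic FedAvg}, averages whatever arrives. Rahimi and Kalogerias~\cite{rk,rk2} showed that, for convex client losses $f_i$, this rule minimizes $\sum_i p_if_i$ at rate $\mathcal{O}(1/\sqrt T)$, where
\begin{equation}\label{eq:p}
p_i=\E\big[\mathbb{I}[i\in S]/|S|\big],\qquad 0/0:=0 .
\end{equation}
Other methods aim to remove this participation bias~\cite{wangji,xiang}.

The analysis of~\cite{rk} takes the law of $S$ to be independent of the model. However, users who are served poorly tend to withdraw~\cite{hashimoto,maxfl}. The weights~\eqref{eq:p} then move with the model, and each depends on the losses of \emph{all} clients through $|S|$. This leads to our question:
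\begin{quote}\centering
\emph{\textbf{For which client reactions does agnostic FedAvg still have an objective,\\ and what does it do when it has none?}}
\end{quote}

To make this precise, let $f=(f_1,\dots,f_N)$ be positive losses on a Euclidean space. In each round the network makes a set $R\sim q$ of clients reachable, where $q$ is an arbitrary unknown law on subsets of $[N]$. A reachable client with loss $u$ reports with probability $a_i(u)$. We call $a_i$ its \emph{response}. Algorithm~\ref{alg} gives the resulting process; the participation model of~\cite{rk} is the case $a_i\equiv1$.

\begin{algorithm}[t]
\caption{Agnostic FedAvg with loss-dependent participation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} initial model $\theta^0$, number of local steps $H$, step sizes $\eta_t>0$.
\For{$t=0,1,2,\dots$}
\State Draw $R^t\sim q$. Each $i\in R^t$ joins $S^t$ independently with probability $a_i(f_i(\theta^t))$.
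\State Each $i\in S^t$ runs $H$ SGD steps of size $\eta_t$ from $\theta^t$, on fresh mini-batches, obtaining $\theta^t_i$.
\State Set $\theta^{t+1}=|S^t|^{-1}\sum_{i\in S^t}\theta_i^t$, or $\theta^{t+1}=\theta^t$ if $S^t=\emptyset$.
\EndFor
\end{algorithmic}
\end{algorithm}

This is an instance of performative prediction. There, the standard convergence theorems require strong convexity and a weak reaction~\cite{perdomo,mendler,jin}. Without these conditions, Li and Wai~\cite{liwai} obtain stationarity at rate $\mathcal{O}(1/\sqrt T)$ up to an error floor that grows with the reaction, and Farina and Perdomo~\cite{farina} obtain stability of a mixture of the iterates. Potential functions are known for some models in which users choose among learners~\cite{dean,narang}, and cycles are known when different players descend different losses~\cite{letcher}. In FL, permanent departures are studied in~\cite{han}. Finally, if each weight depends only on the client's own loss, up to a common factor, there is a separable objective, as in~\cite{term,maxfl}. The weights~\eqref{eq:p} are generally not of this form, and to our knowledge the question above has not been considered.

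\textbf{\textit{We give a necessary and sufficient condition.}} Our results are the following.
\begin{itemize}
\item We find all responses that admit an objective, and the objective itself, for generic and for exchangeable $q$ (Theorem~\ref{thm:class}). Independent links are covered in Section~\ref{sec:ex}.
\item For every $q$, we show that an objective gives convergence with no error floor and no limit on the strength of the reaction. Without an objective, FedAvg cycles almost surely on some strongly convex losses (Theorem~\ref{thm:main}).
\item We show that, among rules that rescale the sum of the updates by a function of $|S|$, only a constant scaling always has an objective (Corollary~\ref{cor:norm}).
\end{itemize}

Three classical ideas enter the proofs. Harmonic potentials for equal sharing go back to Rosenthal and to Hart and Mas-Colell~\cite{rosenthal,hart}. Lemma~\ref{lem:frob} is the Frobenius condition as used in demand theory, where its failure is tied to cycles of preference~\cite{debreu,hurwicz}. Lemma~\ref{lem:escape} follows Pemantle's method~\cite{pemantle}. We prove the versions we need.

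\section{Discovering the Objective}

The following assumption is in force unless stated otherwise. Write $\pi_\A=\PP(\A\subseteq R)$.

\begin{assumption}[\textbf{Responses}]\label{as:resp}
We have $N\ge3$ and $\pi_{\{i\}}>0$ for all $i$. Each $a_i:(0,\infty)\to(0,1)$ is $C^\infty$, and its decay rate $r_i:=-a_i'/a_i$ is positive.
\end{assumption}

For a loss vector $u\in(0,\infty)^N$, let $p(u)$ be the weights~\eqref{eq:p}. Put $\bar p=\sum_ip_i=\PP(S\neq\emptyset)$ and $w=p/\bar p$. To first order, a round of FedAvg moves in the mean direction $-h$, where
\[
h(\theta)=\sum_{i=1}^N p_i(f(\theta))\,\nabla f_i(\theta).
\]
We call the zeros of $h$ \emph{equilibria}. For convex losses, these are the models that solve the problem of~\cite{rk} under the weights they themselves induce. An \emph{objective} is a $C^2$ function $U$ on $(0,\infty)^N$ such that
\begin{equation}\label{eq:obj}
\boxed{\nabla U(u)=\lambda(u)\,p(u)\quad\text{for some function }\lambda>0.}
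\end{equation}
Then $h$ is a positive multiple of $\nabla(U\circ f)$ for all losses $f$. Theorem~\ref{thm:main} will show that no weaker property can guarantee convergence for all losses.

\subsection{An Integrability Test}

Regard the reporting probabilities $a=(a_1,\dots,a_N)$ as free variables, and define
\[
\Psi(a)=\E\Big[1+\frac12+\dots+\frac1{|S|}\Big].
\]
Subscripts on $\Psi$ denote partial derivatives in $a$, and $\D$ denotes the Jacobian in $u$.

\begin{lemma}[\textbf{Harmonic Representation}]\label{lem:harm}
We have
\begin{equation}\label{eq:psi}
\Psi=\sum_{\A\ne\emptyset}\psi_\A\prod_{i\in\A}a_i,\qquad \psi_\A=\frac{(-1)^{|\A|-1}\pi_\A}{|\A|},\qquad p_i=a_i\Psi_i .
\end{equation}
Moreover, $\D p=-M\operatorname{diag}(r)$, where $M_{ii}=p_i$ and $M_{ij}=a_ia_j\Psi_{ij}\le0$ for $i\neq j$. Every principal submatrix of $M$ is positive definite and has an entrywise nonnegative inverse.
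\end{lemma}
\begin{proof}
The expansion follows from $\sum_{k=1}^n1/k=\sum_{k=1}^n(-1)^{k-1}\binom nk/k$. Since $\Psi$ is affine in $a_i$, comparing $a_i=1$ with $a_i=0$ gives $\Psi_i=\E[\mathbb{I}[i\in R]/(1+|S\setminus\{i\}|)]$. Hence $p_i=a_i\Psi_i$, and $\Psi_i$ is nonincreasing in $a_j$. Also $M_{ij}=a_j\,\partial p_i/\partial a_j$ for all $i,j$, which gives the formula for $\D p$ and
\[
\sum_iM_{ij}=a_j\frac{\partial}{\partial a_j}\PP(S\ne\emptyset)=\PP(S=\{j\})>0.
\]
So each principal submatrix is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. It is therefore positive definite, and the Neumann series about its diagonal shows that its inverse is nonnegative.
\end{proof}

For distinct clients $i,j,k$, define the \emph{twist}
\begin{equation}\label{eq:twist}
\boxed{\T_{ijk}=(r_i-r_j)\Psi_{ij}\Psi_k+(r_j-r_k)\Psi_{jk}\Psi_i+(r_k-r_i)\Psi_{ki}\Psi_j .}
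\end{equation}
For fixed $k$, the vectors $v_i=\mathbf e_i/p_i-\mathbf e_k/p_k$, $i\neq k$, form a basis of $p^\perp$. Since $(\D p-\D p^\top)_{ij}=M_{ij}(r_i-r_j)$,
\begin{equation}\label{eq:skew}
v_i^\top(\D p-\D p^\top)v_j=\frac{a_ia_ja_k}{p_ip_jp_k}\,\T_{ijk}.
\end{equation}
Thus all twists vanish at $u$ exactly when the bilinear form $\D p$ is symmetric on $p^\perp$.

\begin{lemma}[\textbf{Integrability}]\label{lem:frob}
An objective exists if and only if all twists vanish identically.
\end{lemma}
\begin{proof}
If~\eqref{eq:obj} holds, then $\nabla^2U=\lambda\D p+p\nabla\lambda^\top$ is symmetric, and it agrees with $\lambda \D p$ as a form on $p^\perp$.

Conversely, suppose that $\D p$, and hence $\D w$, is symmetric on $p^\perp$ everywhere. Given $u$, solve
\[
x(s)=su+z(s)\one,\qquad \dot z=-w(x)^\top u,\qquad z(1)=0
\]
backwards from $s=1$. As $w$ is a probability vector, $x(s)$ stays in $[\min_iu_i,\max_iu_i]^N$. The solution thus exists on $[0,1]$, and $U(u):=z(0)$ is smooth. By construction $w(x)^\top\dot x=0$. Put $v=\partial x/\partial u_i$ and $y=w(x)^\top v$. Differentiating $w^\top \dot x=0$ in $u_i$ gives $w^\top\dot v=-\dot x^\top\D w\,v$. Therefore
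\[
\dot y=v^\top(\D w-\D w^\top)\dot x=y\,\one^\top(\D w-\D w^\top)\dot x,
\]
because $v-y\one$ and $\dot x$ both lie in $p^\perp$. So $y(0)/y(1)$ is positive and independent of $i$. Since $y(1)=w_i(u)$ and $y(0)=\partial U/\partial u_i$, this is~\eqref{eq:obj}.
\end{proof}

The twist has a simple geometric meaning. Fix $a_4,\dots,a_N$ and write $\Psi=\sum_{\A\subseteq\{1,2,3\}}c_\A\prod_{i\in\A}a_i$. For $\{i,j,k\}=\{1,2,3\}$, set
\[
d_k=c_kc_{123}-c_{ik}c_{jk},\qquad \ell_k=c_kc_{ij}+d_ka_k .
\]

\begin{lemma}[\textbf{Collinearity}]\label{lem:line}
If an objective exists and $d_1d_2d_3\ne0$, then the three plane curves $u_k\mapsto(\ell_k,r_k)$, $k=1,2,3$, lie on one nonvertical line.
\end{lemma}
\begin{proof}
Multiplying out gives $\Psi_{ij}\Psi_k=\ell_k+Q$, where
\[
Q=c_{12}c_{13}a_1+c_{12}c_{23}a_2+c_{13}c_{23}a_3+c_{123}(c_{12}a_1a_2+c_{13}a_1a_3+c_{23}a_2a_3)+c_{123}^2a_1a_2a_3
\]
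is the same for all $k$. It cancels in~\eqref{eq:twist}, leaving
\begin{equation}\label{eq:area}
\T_{123}=(r_1-r_2)\ell_3+(r_2-r_3)\ell_1+(r_3-r_1)\ell_2 .
\end{equation}
Up to sign, this is twice the area of the triangle with vertices $(\ell_k,r_k)$. By Lemma~\ref{lem:frob}, any three points, one from each curve, are collinear. Each $\ell_k$ is strictly monotone in $u_k$, so we can choose points $X_1,X_2$ on the first two curves with different abscissas. Their line contains the third curve. Choose $X_3\ne X_1,X_2$ on that curve. The pairs $X_2,X_3$ and $X_1,X_3$ show that the same line contains the first two curves.
\end{proof}

\subsection{The Responses That Admit an Objective}

Call $q$ \emph{exchangeable} if $q(\A)$ depends only on $n=|\A|$, and then write $\pi_n,\psi_n$ for $\pi_\A,\psi_\A$. Call such a law \emph{exceptional} if, for some $\rho\ge0$, it has $\pi_n=n\pi_1\rho^{n-1}$ for all $2\le n\le N$.

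\begin{theorem}[\textbf{Classification}]\label{thm:class}
Let Assumption~\ref{as:resp} hold.
\begin{enumerate}
\item[(i)] For every $q$, the responses $a_i(u)=\kappa_ie^{-\alpha u}$ admit the objective
\[
\boxed{U=-\frac1\alpha\,\E\Big[1+\frac12+\dots+\frac1{|S|}\Big].}
\]
If $N\ge4$, then for all $q$ outside a proper algebraic subset of the simplex, no other responses admit an objective.
\item[(ii)] If $q$ is exchangeable and not exceptional, an objective exists if and only if there are $\alpha,\beta\in\mathbb R$ with
\begin{equation}\label{eq:logistic}
\boxed{a_i'=-a_i(\alpha-\beta a_i)\quad\text{for all }i\in[N].}
\end{equation}
\item[(iii)] If $q$ is exceptional, all responses admit an objective. Such laws satisfy $\E[\,|R|\mid R\ne\emptyset]<e$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If all $r_i\equiv\alpha$, then~\eqref{eq:psi} gives $\nabla U=p$. For the converse, consider
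\[
\Pi=d_1d_2d_3\Big(d_1\frac{\partial d_2}{\partial a_4}-d_2\frac{\partial d_1}{\partial a_4}\Big),
\]
and let $\Pi_0$ be its value at $a_4=\dots=a_N=0$. At that point $c_\A=\psi_\A$ and $\partial c_\A/\partial a_4=\psi_{\A\cup\{4\}}$. So each $d_k$ is a nonzero polynomial in $\psi$, and $\psi_{\{1,4\}}$ occurs in the last factor with coefficient $-d_2\psi_{\{1,2,3\}}$. Hence $\Pi_0$ is a nonzero polynomial in $\psi$. By M\"obius inversion, $\psi$ is an invertible linear function of $(q(\A))_{\A\ne\emptyset}$, so $\Pi_0=0$ defines a proper algebraic subset. As $\Pi_0$ is homogeneous, the same is true within the face $q(\emptyset)=0$.

Suppose that $\Pi_0\neq0$ and an objective exists. The attainable values of $(a_4,\dots,a_N)$ form an open box, so $\Pi\ne0$ on a nonempty open subset of it. At each point of this subset, Lemma~\ref{lem:line} makes $r_k$ an affine function of $a_k$ with slope $sd_k$, where $s$ is common to $k=1,2,3$. These three slopes are determined by the responses, so they do not vary with $a_4$. But $d_2/d_1$ does vary, so $s=0$. Thus $r_1,r_2,r_3$ equal the same constant. Repeating the argument for each triple $\{1,2,k\}$ proves (i).

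(ii) \emph{Necessity.} Let $e_l$ be the elementary symmetric polynomials in $a_4,\dots,a_N$, and put $m_j=\sum_{l=0}^{N-3}\psi_{l+j}e_l$ for $j=1,2,3$. Then $c_\A=m_{|\A|}$ for $\A\neq\emptyset$, and
\[
\ell_k=m_1m_2+d\,a_k,\qquad d=m_1m_3-m_2^2 .
\]
If the polynomial $d$ is nonzero, it is nonzero at an attainable point. Lemma~\ref{lem:line} then gives $r_k=\alpha-\beta a_k$ for $k=1,2,3$. The same holds for every triple $\{1,2,k\}$, and client $1$ determines $\alpha$ and $\beta$. This is~\eqref{eq:logistic}.

If instead $d\equiv0$, put $\rho=-\psi_2/\psi_1$. We claim that
\begin{equation}\label{eq:geom}
\psi_l=\psi_1(-\rho)^{l-1},\qquad 1\le l\le N.
\end{equation}
This is true for $l\le2$. Suppose it holds for $l\le n+2$, where $0\le n\le N-3$. Set $n$ of the variables to $x$ and the rest to $0$. Then
\[
m_1=\psi_1(1-\rho x)^n,\qquad m_2=-\rho m_1,\qquad m_3=\rho^2m_1+\big(\psi_{n+3}-\psi_1(-\rho)^{n+2}\big)x^n .
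\]
So $d\equiv0$ gives the claim for $l=n+3$. By~\eqref{eq:psi}, identity~\eqref{eq:geom} says that $q$ is exceptional, which was excluded.

\emph{Sufficiency.} Define a linear functional $\mathcal L$ on polynomials in $x$ of degree less than $N$ by $\mathcal L[x^{n-1}]=\pi_n/n$. By~\eqref{eq:psi}, $p_i=\mathcal L[a_i\prod_{j\ne i}(1-xa_j)]$. Put
\[
\lambda(u)=\exp\Big(-\beta\sum_j\int_1^{u_j}a_j\Big),\qquad \Gamma(x;u)=\lambda(u)\prod_j\big(1-xa_j(u_j)\big).
\]
Under~\eqref{eq:logistic} we have $-\beta a_i(1-xa_i)-xa_i'=(\alpha x-\beta)a_i$, and so
\[
\frac{\partial\Gamma}{\partial u_i}=(\alpha x-\beta)\,\lambda\, a_i\prod_{j\ne i}(1-xa_j).
\]
Here $(\alpha,\beta)\neq(0,0)$ because $r_i>0$. Integrating from $\one$ to $u$ shows that the quotient below is a polynomial in $x$ of degree less than $N$, and that
\[
U(u)=\mathcal L\left[\frac{\Gamma(x;u)-\Gamma(x;\one)}{\alpha x-\beta}\right]\qquad\text{satisfies}\qquad\nabla U=\lambda p .
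\]

(iii) Since $\pi_2\le\pi_1$, we have $\rho\le1/2$. By~\eqref{eq:psi}, $p_i=\pi_1a_i\prod_{j\ne i}(1-\rho a_j)$, so $U=\sum_i\int_1^{u_i}a_i/(1-\rho a_i)$ is an objective. For $|\A|=n\ge1$, inclusion--exclusion gives
\begin{equation}\label{eq:exc}
q(\A)=\pi_1\frac{\mathrm d}{\mathrm d\rho}\big[\rho^n(1-\rho)^{N-n}\big]=\pi_1\rho^{n-1}(1-\rho)^{N-n-1}(n-N\rho).
\end{equation}
Taking $n=1$ shows that $\rho\le1/N$. Summing over $\A$ gives $\PP(R\ne\emptyset)=N\pi_1(1-\rho)^{N-1}$. Hence $\E[\,|R|\mid R\ne\emptyset]=(1-\rho)^{1-N}\le(1+\frac1{N-1})^{N-1}<e$.
\end{proof}

\section{Convergence and Cycling of Agnostic FedAvg}

Let $\mathcal F_t$ be the history before round $t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$, $\gamma_t=H\eta_t$ and $\Delta_t=\theta^{t+1}-\theta^t$. The steps are \emph{Robbins--Monro} if they are deterministic, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. The letter $C$ denotes deterministic constants that do not depend on time.

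\begin{assumption}[\textbf{Smooth Losses and Bounded Iterates}]\label{as:loss}
The losses are positive and $C^3$. All global and local iterates lie in a fixed compact convex set $\mathcal C$, on which the stochastic gradients are unbiased with second moment at most $G^2$.
\end{assumption}

Convexity is not required. Boundedness is automatic if there are finitely many mini-batch losses, all $\mu$-strongly convex and $L$-smooth, and $\eta_t\le1/L$ eventually. Indeed, such a step satisfies $\|\theta^+\|\le(1-\eta_t\mu)\|\theta\|+C\eta_t$, so all large balls are invariant.

\subsection{Preliminary Lemmata}

\begin{lemma}[\textbf{One-Round Expansion}]\label{lem:round}
Under Assumption~\ref{as:loss},
\begin{equation}\label{eq:round}
\E_t\|\Delta_t\|^2\le G^2\gamma_t^2,\qquad \|\E_t\Delta_t+\gamma_th(\theta^t)\|\le C\gamma_t^2 .
\end{equation}
For a $C^2$ function $\phi$, the errors $\zeta_t=\phi(\theta^{t+1})-\phi(\theta^t)+\gamma_t\nabla\phi(\theta^t)^\top h(\theta^t)$ satisfy $|\E_t\zeta_t|\le C\gamma_t^2$. The constants do not depend on $H$. For Robbins--Monro steps, $\sum_t\zeta_t$ converges almost surely.
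\end{lemma}
\begin{proof}
After $k\le H$ local steps, a client is within $k\eta_tG$ of $\theta^t$ in conditional $L^2$ norm. If $L$ is a Lipschitz constant of the gradients on $\mathcal C$, its mean displacement therefore differs from $-\gamma_t\nabla f_i(\theta^t)$ by at most $LG\gamma_t^2/2$. Averaging over $S^t$ and using Jensen's inequality gives~\eqref{eq:round}. Taylor's formula gives the bound on $\E_t\zeta_t$. Finally, $\phi$ is Lipschitz on $\mathcal C$, so the martingale differences $\zeta_t-\E_t\zeta_t$ have variance at most $C\gamma_t^2$.
\end{proof}

We use the Robbins--Siegmund theorem~\cite{rs}: if $X_t,Y_t,Z_t\ge0$ are adapted, $\E_tX_{t+1}\le X_t-Y_t+Z_t$, and $\sum_tZ_t<\infty$ almost surely, then almost surely $X_t$ converges and $\sum_tY_t<\infty$.

\begin{lemma}[\textbf{Descent}]\label{lem:descent}
If an objective exists and Assumption~\ref{as:loss} holds, then
\[
\sum_{t<T}\gamma_t\,\E\|h(\theta^t)\|^2\le C\Big(1+\sum_{t<T}\gamma_t^2\Big).
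\]
For Robbins--Monro steps, $h(\theta^t)\to0$ almost surely.
\end{lemma}
\begin{proof}
Let $F=U\circ f$ and $\lambda_0=\min_{\mathcal C}\lambda\circ f>0$. Lemma~\ref{lem:round} gives $\E_tF(\theta^{t+1})\le F(\theta^t)-\lambda_0\gamma_t\|h(\theta^t)\|^2+C\gamma_t^2$. Since $F$ is bounded on $\mathcal C$, summing proves the first claim. For Robbins--Monro steps, $X_t=\|h(\theta^t)\|^2$ thus satisfies $\sum_t\gamma_tX_t<\infty$ almost surely. Lemma~\ref{lem:round} with $\phi=\|h\|^2$ gives $\E_tX_{t+1}\le X_t+C\gamma_tX_t+C\gamma_t^2$. So $X_t$ converges, and its limit is $0$ because $\sum_t\gamma_t=\infty$.
\end{proof}

\subsection{From a Nonzero Twist to Strongly Convex Losses}

Suppose now that no objective exists. After relabeling, $\T_{123}(u^0)\ne0$ at some $u^0$. Convex losses pull the model inward, so the participation weights must supply both a rotation and an outward push. The sign structure in Lemma~\ref{lem:harm} shows that they always can.

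\begin{lemma}[\textbf{Outward Spiral}]\label{lem:spiral}
There is $B\in\mathbb R^{N\times2}$ with $B^\top p(u^0)=0$ such that $J=-B^\top\D p(u^0)B$ has nonreal eigenvalues with positive real part.
\end{lemma}
\begin{proof}
The rows of $B$ after the third will be zero, so restrict $p$, $M$ and $r$ to the first three coordinates. Let $K=M\operatorname{diag}(r)$, and let the columns of $B$ be any basis of the plane $p^\perp\subset\mathbb R^3$. By Lemma~\ref{lem:harm}, $\det K>0$, and $\xi=K^{-1}p$ is nonnegative and nonzero. Hence $p^\top\xi>0$ and $[B\ \xi]$ is invertible. Since $B^\top K\xi=0$, the matrix $[B\ \xi]^\top K[B\ \xi]$ is block triangular, and
\[
\det(B^\top KB)\;p^\top\xi=\big(\det[B\ \xi]\big)^2\det K>0 .
\]
Next, $v=(p_2,-p_1,0)^\top\in p^\perp$ satisfies
\[
v^\top Kv=p_1p_2\big(p_2r_1+p_1r_2-M_{12}(r_1+r_2)\big)>0 .
\]
Choose a nonzero $v'\in p^\perp$ with $v^\top(K+K^\top)v'=0$, and take $B=[\,sv\ \ v'/s\,]$ with $s>0$. Then
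\[
J=\begin{pmatrix}s^2x&z\\-z&y/s^2\end{pmatrix},\qquad x>0,\qquad \det J=xy+z^2>0,
\]
where $x,y,z$ do not depend on $s$, and $z\ne0$ by~\eqref{eq:skew}. If $y>0$, some $s$ makes the trace equal to $2\sqrt{xy}$. If $y\le0$, the trace takes every positive value. In both cases we can arrange $0<\operatorname{tr}J<2\sqrt{\det J}$.
\end{proof}

\begin{lemma}[\textbf{Construction of the Losses}]\label{lem:hard}
There are positive, strongly convex $C^\infty$ losses on $\mathbb R^2$ with Lipschitz gradients, an inner product $\langle\cdot,\cdot\rangle_*$ with norm $|\cdot|_*$, and constants $\epsilon,\delta,\omega,c>0$, such that $h(0)=0$, some $\nabla f_i(0)\neq0$, and
\begin{align}
\theta^\top h(\theta)&>0&&\text{if }\|\theta\|\ge2\epsilon,\label{eq:in}\\
\det[\theta,\,-h(\theta)]&\ge\omega\|\theta\|^2&&\text{if }\|\theta\|\le3\epsilon,\label{eq:turn}\\
\langle\theta,-h(\theta)\rangle_*&\ge c|\theta|_*^2&&\text{if }|\theta|_*\le\delta.\label{eq:out}
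\end{align}
\end{lemma}
\begin{proof}
Let $b_i^\top$ be the rows of $B$, let $b=\max_i\|b_i\|>0$, and fix $0<\mu<\frac12\operatorname{tr}J$. We will choose first $\bar k>\mu$ and then $\epsilon\le b/(3\bar k)$. Let $k$ be a smooth nondecreasing function equal to $\mu$ on $[0,\epsilon]$ and to $\bar k$ on $[2\epsilon,\infty)$. Define
\[
f_i(\theta)=u_i^0+b_i^\top\theta+\chi(\theta),\qquad \chi(\theta)=\int_0^{\|\theta\|}s\,k(s)\,\mathrm ds .
\]
At radius $s$, the Hessian of $\chi$ has eigenvalues $k(s)$ and $k(s)+sk'(s)$, which are bounded and at least $\mu$. Also $0\le\chi(\theta)\le\bar k\|\theta\|^2/2$, and
\begin{equation}\label{eq:h}
h(\theta)=B^\top p(f(\theta))+\bar p(f(\theta))\,k(\|\theta\|)\,\theta .
\end{equation}

\emph{Choice of $\bar k$.} On the disc $\|\theta\|\le b/\bar k$ we have $|f_i(\theta)-u_i^0|\le2b\|\theta\|$. For large $\bar k$, the image of this disc under $f$ thus lies in a fixed compact cube around $u^0$ in $(0,\infty)^N$. Each $f_i$ has its minimizer in the disc, so it is positive everywhere. Since $B^\top w(u^0)=0$, we have $\|B^\top w(f(\theta))\|\le C_1\|\theta\|$ on the disc, with $C_1$ independent of $\bar k$ and $\epsilon$. Outside the disc, $\|B^\top w\|\le b<\bar k\|\theta\|$. Fix a large $\bar k>C_1$. For $\|\theta\|\ge2\epsilon$ we then have $\theta^\top h=\bar p\,(\theta^\top B^\top w+\bar k\|\theta\|^2)>0$, which is~\eqref{eq:in}.

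\emph{Choice of $\epsilon$.} On the disc, Taylor's formula gives $B^\top p(f(\theta))=-J\theta+\mathcal O(\|\theta\|^2)$, uniformly in $\epsilon$. The last term of~\eqref{eq:h} is parallel to $\theta$, so
\[
\det[\theta,\,-h(\theta)]=\det[\theta,\,J\theta]+\mathcal O(\|\theta\|^3).
\]
The quadratic form on the right is definite, because $J$ has no real eigenvector. Changing the sign of one column of $B$ if necessary, we may assume it is positive. A small $\epsilon$ gives~\eqref{eq:turn}.

\emph{Choice of $\delta$.} The Jacobian of $-h$ at $0$ is $J-\bar p(u^0)\mu I$. Its eigenvalues are nonreal with positive real part, since $\bar p\le1$. In its real Jordan basis it is a positive multiple of $I$ plus a skew matrix. Declaring that basis orthonormal gives~\eqref{eq:out} for small $\delta$.
\end{proof}

\begin{lemma}[\textbf{Escape from the Equilibrium}]\label{lem:escape}
For these losses, with exact local gradients and Robbins--Monro steps, $\PP(\theta^t\to0)=0$.
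\end{lemma}
\begin{proof}
Assumption~\ref{as:loss} holds, and $|\Delta_t|_*\le C\gamma_t$ surely. Take $i$ with $\nabla f_i(0)\ne0$. Near the origin, the event $S^t=\{i\}$ has probability bounded below, and on it $\Delta_t=-\gamma_t\nabla f_i(\theta^t)+\mathcal O(\gamma_t^2)$. So there is $\nu>0$ with $\E_t|\Delta_t|_*^2\ge2\nu\gamma_t^2$ for $\theta^t$ near $0$ and $t$ large. By~\eqref{eq:round} and~\eqref{eq:out}, there is $\delta'>0$ such that, for $|\theta^t|_*\le\delta'$ and large $t$,
\begin{align}
\E_t|\theta^{t+1}|_*^2&\ge|\theta^t|_*^2+(2\nu-C\delta')\gamma_t^2\ge|\theta^t|_*^2+\nu\gamma_t^2,\label{eq:sq}\\
\E_t|\theta^{t+1}|_*&\ge|\theta^t-\gamma_th(\theta^t)|_*-C\gamma_t^2\ge|\theta^t|_*-C\gamma_t^2.\label{eq:norm}
\end{align}
Let $E_m$ be the event that $\theta^t\to0$ and $|\theta^t|_*\le\delta'$ for all $t\ge m$. Fix a large $n\ge m$. Put $\sigma_n^2=\sum_{t\ge n}\gamma_t^2$ and $\tau=\inf\{t\ge n:|\theta^t|_*^2\ge\nu\sigma_n^2/2\}$.

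First we bound $P=\PP(\tau<\infty\mid\mathcal F_n)$ from below. If $\tau=n$, then $P=1$. Otherwise $|\theta^\tau|_*^2\le C\sigma_n^2$ on $\{\tau<\infty\}$, because $\gamma_{\tau-1}\le\sigma_n$. Summing~\eqref{eq:sq} up to $\tau\wedge t$ and letting $t\to\infty$ gives
\[
\nu\sigma_n^2(1-P)\le\tfrac12\nu\sigma_n^2(1-P)+C\sigma_n^2P .
\]
Hence $P\ge c_1$ for a constant $c_1>0$ independent of $n$.

On $\{\tau<\infty\}$, let $Z=\sum_{t\ge\tau}(|\theta^{t+1}|_*-\E_t|\theta^{t+1}|_*)$. Given $\mathcal F_\tau$, it has mean zero and variance at most $C\sigma_n^2$. By Cantelli's inequality, $Z>-\sqrt\nu\,\sigma_n/2$ with conditional probability at least a constant $c_2>0$. On $E_m$, however,~\eqref{eq:norm} gives $0\ge\sqrt{\nu/2}\,\sigma_n+Z-C\sigma_n^2$, which rules this out for large $n$. So $\PP(E_m\mid\mathcal F_n)\le1-c_1c_2$ for all large $n$. L\'evy's zero--one law gives $\PP(E_m)=0$, and a union over $m$ finishes the proof.
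\end{proof}

\subsection{Assembling the Dichotomy}

\begin{theorem}[\textbf{Convergence or Cycling}]\label{thm:main}
Let $q$ and the responses satisfy Assumption~\ref{as:resp}.
\begin{enumerate}
\item[(a)] If all twists vanish identically, an objective exists. Under Assumption~\ref{as:loss}, the step size $\eta=1/(H\sqrt T)$ gives, uniformly in $H$,
\[
\boxed{\frac1T\sum_{t<T}\E\|h(\theta^t)\|^2=\mathcal O\Big(\frac1{\sqrt T}\Big),}
\]
and Robbins--Monro steps give $h(\theta^t)\to0$ almost surely.
\item[(b)] Otherwise, there are positive, smooth, strongly convex losses on $\mathbb R^2$ whose only equilibrium is $0$, a compact annulus around $0$, and constants $c_0,\omega>0$ with the following property. For every $H$, every $\theta^0$ and all Robbins--Monro steps, Algorithm~\ref{alg} with exact local gradients almost surely stays in the annulus from some round on, and
\[
\boxed{\liminf_{t\to\infty}\|h(\theta^t)\|\ge c_0,\qquad \vartheta_t\ge\omega\sum_{s<t}\gamma_s-\mathcal O(1),}
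\]
where $\vartheta_t$ is the polar angle of $\theta^t$ accumulated from that round.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:frob} and~\ref{lem:descent}. For (b), take the losses of Lemma~\ref{lem:hard}. By~\eqref{eq:in} and~\eqref{eq:turn}, the origin is the only zero of $h$.

Let $\phi$ be $C^2$, let $y_0<y_1$, and suppose that $-\nabla\phi^\top h>0$ on the compact set $\{\theta\in\mathcal C:y_0\le\phi(\theta)\le y_1\}$. We claim that, almost surely, $Y_t=\phi(\theta^t)$ satisfies
\begin{equation}\label{eq:barrier}
\limsup_tY_t\le y_0\qquad\text{or}\qquad\liminf_tY_t\ge y_1 .
\end{equation}
The increments of $Y_t$ tend to zero, its drift is positive on $[y_0,y_1]$, and $\sum_t\zeta_t$ converges by Lemma~\ref{lem:round}. So $Y_t$ crosses any nondegenerate interval $[y,y']\subset(y_0,y_1)$ downwards only finitely often. If~\eqref{eq:barrier} failed, $Y_t$ would therefore converge to a point of $(y_0,y_1)$. This is impossible, because the drift there is bounded below and $\sum_t\gamma_t=\infty$.

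Apply~\eqref{eq:barrier} to $\phi=-\|\theta\|^2$, with $y_1=-4\epsilon^2$ and $y_0<\min_{\mathcal C}\phi$. By~\eqref{eq:in}, we get $\limsup_t\|\theta^t\|\le2\epsilon$. Next apply it to $\phi=|\theta|_*^2$, with $y_1=\delta^2$ and a sequence $y_0\downarrow0$. By~\eqref{eq:out}, either $\theta^t\to0$ or $\liminf_t|\theta^t|_*\ge\delta$, and Lemma~\ref{lem:escape} excludes the former. So the iterates eventually stay in an annulus $\{\delta_0\le\|\theta\|\le3\epsilon\}$, where $\delta_0>0$ does not depend on $H$, $\theta^0$ or the steps. Let $c_0>0$ be the minimum of $\|h\|$ there.

On the annulus, $\vartheta_{t+1}-\vartheta_t=\det[\theta^t,\Delta_t]/\|\theta^t\|^2+\mathcal O(\gamma_t^2)$. By~\eqref{eq:round} and~\eqref{eq:turn}, the first term has conditional mean at least $\omega\gamma_t-C\gamma_t^2$. Its centered version, set to zero off the annulus, has variance at most $C\gamma_t^2$, so its series converges almost surely. Summing gives the bound on $\vartheta_t$.
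\end{proof}

In this model, then, FedAvg has no error floor for any admissible losses precisely when the twists vanish. The size of the rates $r_i$ plays no role in this criterion, although it affects the constant in (a).

\section{Examples and Consequences}\label{sec:ex}

\textbf{Sigmoid versus probit.} Let the server contact $n\ge2$ of the $N$ clients uniformly at random; $n=N$ is allowed. By~\eqref{eq:exc}, an exceptional law either charges both sizes $2$ and $3$ or charges no size above $1$. So Theorem~\ref{thm:class}(ii) applies. Sigmoid responses $a_i(u)=1/(1+e^{\alpha(u-t_i)})$, with arbitrary thresholds $t_i$ and any common $\alpha>0$, satisfy~\eqref{eq:logistic} with $\beta=\alpha$. For $n=N$ one may take
\[
U(u)=-\frac1\alpha\sum_{\A\ne\emptyset}\frac1{|\A|}\exp\Big(-\alpha\sum_{i\in\A}(u_i-t_i)\Big),\qquad \nabla U=\frac{p}{\prod_j(1-a_j)}.
\]
Probit responses $a_i(u)=\Phi(t_i-u)$, with $\Phi$ the normal distribution function, have unbounded $r_i$ and so violate~\eqref{eq:logistic}. Three clients with perfect links and the same probit response can therefore make FedAvg cycle.

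\medskip\noindent\textbf{Independent links.} If client $i$ is reachable independently with probability $\pi_{\{i\}}$, the process is the same as with $R=[N]$ and responses $\pi_{\{i\}}a_i$. An objective thus exists exactly when $r_i=\alpha-\beta\pi_{\{i\}}a_i$ for common $\alpha,\beta$. Identical sigmoid responses lose their objective as soon as two links differ in reliability.

\medskip\noindent\textbf{Other normalizations.} For $g:[N]\to(0,\infty)$, consider the update $\theta^{t+1}=\theta^t+g(|S^t|)\sum_{i\in S^t}(\theta_i^t-\theta^t)$. Its weights are $p_i=\E[g(|S|)\mathbb{I}[i\in S]]$, and agnostic FedAvg has $g(n)=1/n$.

\begin{corollary}[\textbf{Safe Normalizations}]\label{cor:norm}
This update has an objective for all $q$ and all responses satisfying Assumption~\ref{as:resp} if and only if $g$ is constant.
\end{corollary}
\begin{proof}
For constant $g$, take $U=\sum_i\pi_{\{i\}}\int_1^{u_i}a_i$. In general, $p_i=a_i\Psi_i$ with $\Psi=\E[g(1)+\dots+g(|S|)]$. By Newton's formula, the coefficients of $\Psi$ are $\psi_\A=\pi_\A g_{|\A|}$, where $g_n$ is the $(n-1)$th forward difference of $g$ at $1$. The necessity proof in Theorem~\ref{thm:class}(ii) used only this form of $p$, together with $p>0$ and $\psi_1>0$. Applied to probit responses, it gives~\eqref{eq:geom} for every exchangeable $q$. For a uniformly random pair, $\psi_3=0$, so $g_2=0$. For $R=[N]$ we then get $\rho=0$, so $g_n=0$ for all $n\ge2$.
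\end{proof}

The proof of Lemma~\ref{lem:descent} applies unchanged to $g\equiv1/N$. Dividing by $N$ therefore removes the cycles without any knowledge of $q$ or the responses, though it generally changes the equilibria.

\medskip\noindent\textbf{The opposite reaction.} Clients may instead lose interest once the model is good enough, as in~\cite{han}. Exponential responses are then increasing, and the harmonic objective is convex. This extends the theorem of~\cite{rk}, which is the case $\alpha=0$, $\kappa_i=1$ below.

\begin{proposition}[\textbf{Convex Nonsmooth Losses}]
Let $q$ be arbitrary and the $f_i$ convex. Project the local steps onto a compact convex set $\mathcal C\ni\theta^0$ of diameter $D$, on which the stochastic subgradients are unbiased with second moment at most $G^2$. Suppose that $a_i(u)=\kappa_ie^{-\alpha u}\le1$ on $f_i(\mathcal C)$, with $\alpha\le0$. Let $F=U\circ f$, where $U=-\Psi/\alpha$ if $\alpha<0$ and $U(u)=p^\top u$ if $\alpha=0$. Then $\eta=D/(GH\sqrt T)$ gives
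\[
\E F\Big(\frac1T\sum_{t<T}\theta^t\Big)-\min_{\mathcal C}F\le\frac{DG}{\sqrt T}.
\]
\end{proposition}
\begin{proof}
The computation in Lemma~\ref{lem:harm} gives $\nabla U=p\ge0$ and $\nabla^2U=-\alpha M\succeq0$ on the box $\prod_if_i(\mathcal C)$. So $U$ and $F$ are convex. Let $\theta^*$ minimize $F$, and put $\gamma=H\eta$. After $k$ local steps, the expected loss of client $i$ is at least $f_i(\theta^t)-k\eta G^2$. Summing the projected subgradient inequality over $k<H$ gives
\[
\E_t\|\theta_i^t-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-2\gamma\big(f_i(\theta^t)-f_i(\theta^*)\big)+\gamma^2G^2 .
\]
Average over $S^t$ using Jensen's inequality, as in~\cite[Lemma~4]{rk}. Convexity of $U$ gives $p(f(\theta^t))^\top(f(\theta^t)-f(\theta^*))\ge F(\theta^t)-F(\theta^*)$, so
\[
\E_t\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-2\gamma\big(F(\theta^t)-F(\theta^*)\big)+\gamma^2G^2 .
\]
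Telescoping and convexity of $F$ finish the proof.
\end{proof}

\section{Conclusion}

When participation falls with the loss, agnostic FedAvg is guaranteed to reach stationarity exactly when the twist~\eqref{eq:twist} vanishes. For generic networks this requires exponential responses with a common rate, and for uniform sampling of at least two clients it requires a common logistic equation. Whenever the twist is nonzero, strong convexity and vanishing steps do not prevent cycling.

The cycling theorem concerns the broadcast models, to which clients react, and makes no claim about their time average. Its construction is local and does not quantify the size of the cycle. Determining the largest possible error floor in terms of the twist and the cohort size remains open.

\end{document}
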